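# DEPTH IS FREE OR QUADRATIC: AN IMPLEMENTATION-AGNOSTIC CLASSIFICATION OF ISOTROPIC STATE-TRANSITION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

How many samples does depth cost? For networks composed of $k$ layers from a class $F$, the known growth mechanisms allow a bounded, logarithmic, linear or quadratic answer, but do not decide which one holds for a given $F$. We settle this for *isotropic* parametric classes, those with no preferred input coordinates. For smooth layers on a sphere of dimension at least three, the metric entropy of the word ball has order $1$, $k$ or $k^2$, and the fat-shattering dimension has order $1$ or $k^2$ (Theorem 1). The latter is bounded exactly when the layers are non-expanding or, constants aside, all projective or all Möbius. For smooth or piecewise affine layers with bounded range and rank at least two, the Lipschitz constant alone decides (Theorem 2). In the quadratic case the minimax estimation error from $n$ samples has order $\min\{1,k/\sqrt n\}$. The lower bounds follow from a criterion valid on any state space: the semigroup contains a horseshoe whose ratio of expansion rates depends on the weights (Theorem 3).

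## 1 INTRODUCTION

A deep network is a word in a semigroup of state transitions, followed by a readout. Sonoda et al. (2025) used this view to bound the estimation error by the covering numbers of the word ball $B(k,F)$. They gave sufficient conditions for saturation, for polynomial growth, and for exponential or faster growth. As they point out, the resulting table is incomplete. On a compact state space it leaves the expanding case $\operatorname{Lip}F>1$ undecided. Large covering numbers also do not prove that learning is hard. The question remains: given a layer class, what does depth really cost?

We answer it under one structural assumption, that the class has no preferred input coordinates. Dense and residual layers with spectral or Frobenius norm constraints have this symmetry. We do not assume invertibility, universality, hyperbolicity or a particular activation. The sample complexity is then either bounded in $k$ or of order $k^2$, and we list every bounded case (Section 3). In particular, the unbounded logarithmic regime never occurs, and neither does the linear law suggested by counting parameters.

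The proof has two parts. First, a single trainable horseshoe forces quadratic cost (Section 4). Second, outside the listed cases, any amount of expansion produces such a horseshoe. The obstructions to building one turn out to be exactly projective and conformal geometry. Sections 5 and 6 give the consequences for optimal depth and for specific architectures. For instance, layers that only add a small bias and normalize already have quadratic cost.

## 2 SETTING

### 2.1 STATE SPACES AND LAYERS

We consider the two usual ways of keeping hidden states bounded.

**Normalized model.** Here $\mathbb M=\mathcal X=\mathbb S^m$, $m\ge3$, with the geodesic distance, and $G=SO(m+1)$. The class $F$ is a nonempty set of $C^\infty$ self-maps of $\mathcal X$.

**Bounded model.** Here $\mathbb M=\mathbb R^m$, $m\ge2$, the set $\mathcal X\subset\mathbb M$ is compact and convex with nonempty interior, and $G$ is the group of orientation-preserving rigid motions. The class $F$ consists of maps $\mathbb M\to\mathcal X$. They are either all $C^\infty$, or all continuous and affine on each of finitely many polyhedra.

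In both models, $F$ is **isotropic** if

$$\text{for all } f\in F \text{ and } R\in G \text{ there is } R'\in G \text{ with } R'\circ f\circ R\in F .$$

Dense layers satisfy this with $R'=\mathrm{id}$, and normalized residual layers with $R'=R^{-1}$.

Let $d_\infty$ be the uniform distance on $\mathcal X$, and let $N$ denote covering numbers. The class is **parametric** if $\operatorname{Lip}F:=\sup_{f\in F}\operatorname{Lip}(f|_{\mathcal X})$ is finite and $\log N(F,d_\infty,\varepsilon)=O(\log(1/\varepsilon))$ as $\varepsilon\to0$.

### 2.2 NEURAL NETWORKS (HYPOTHESIS CLASS)

The word ball $B(k,F)$ consists of the compositions of at most $k$ layers. We put

$$\mathcal H_k:=H\circ B(k,F),\qquad H:=\{x\mapsto\langle a,x\rangle+b:\ |a|\le1,\ |b|\le1\}.$$

A class *$\varepsilon$-shatters* $x_1,\dots,x_n$ with thresholds $t_i$ if, for every $\omega\in\{\pm1\}^n$, some member $h$ satisfies $\omega_i(h(x_i)-t_i)\ge\varepsilon$ for all $i$. The largest such $n$ is the fat-shattering dimension $\operatorname{fat}_\varepsilon$.

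## 3 MAIN RESULTS

The orders below hold as $k\to\infty$, for every sufficiently small fixed $\varepsilon>0$. Constants may depend on $F$ and $\varepsilon$.

### 3.1 NORMALIZED STATES

A self-map of the sphere is *projective* if it has the form $x\mapsto Mx/|Mx|$ with $M$ invertible. It is *Möbius* if it is a conformal diffeomorphism.

**Theorem 1** (Classification for Normalized Layers). *Let $F$ be isotropic and parametric in the normalized model.*

*(a) If $\operatorname{Lip}F\le1$, then $\log N(B(k,F),d_\infty,\varepsilon)$ and $\operatorname{fat}_\varepsilon(\mathcal H_k)$ are bounded.*

*(b) If $\operatorname{Lip}F>1$ and the nonconstant layers are all projective or all Möbius, then $\log N(B(k,F),d_\infty,\varepsilon)\asymp k$, while $\operatorname{fat}_\varepsilon(\mathcal H_k)$ is bounded.*

*(c) In every other case,*
$$\log N(B(k,F),d_\infty,\varepsilon)\asymp\operatorname{fat}_\varepsilon(\mathcal H_k)\asymp k^2 .$$

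Thus slow growth forces structure, in the spirit of Gromov (1981). Subexponential growth implies non-expansion. Growth $\exp(o(k^2))$ implies either non-expansion or, constants aside, membership in one of two Lie groups.

### 3.2 BOUNDED ACTIVATIONS

**Theorem 2** (Sharp Threshold at Lipschitz Constant One). *Let $F$ be isotropic and parametric in the bounded model. Suppose that some layer has a derivative of rank at least two at some point. If $\operatorname{Lip}F\le1$, the conclusion of Theorem 1(a) holds. If $\operatorname{Lip}F>1$, the conclusion of Theorem 1(c) holds.*

Both theorems are proved in Appendices C and D.

## 4 GROWTH RATES ANALYSIS

### 4.1 OVERVIEW OF CONDITIONS

Table 1: Growth rates under the hypotheses of Theorems 1 and 2.

| Layers | Entropy of $B(k,F)$ | $\operatorname{fat}_\varepsilon(\mathcal H_k)$ |
|---|---|---|
| non-expanding | bounded | bounded |
| expanding, projective or Möbius | $\asymp k$ | bounded |
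| all others | $\asymp k^2$ | $\asymp k^2$ |

The last row comes from a mechanism that does not require isotropy.

### 4.2 A SUFFICIENT CONDITION FOR QUADRATIC LOWER BOUNDS

In this subsection $F$ is any class of self-maps of any metric space. Let $I=[-1,1]$, and let $D$ be the closed unit ball of a Euclidean space, possibly of dimension zero. Identify $Q:=I\times D$ with a subset of the state space by a topological embedding.

A **branch** of a map $g$ is a $C^2$ map $(U,V):Q\to Q$ such that

$$g(U(s,y),y)=(s,V(s,y)),\qquad \partial_sU\ne0,\qquad |\partial_sU|,\,|\partial_yU|,\,|\partial_sV|,\,|\partial_yV|\le\tfrac18 . \tag{1}$$

Its *strip* is $\{(U(s,y),y):(s,y)\in Q\}$. So $g$ stretches the strip across $Q$ in the $s$-direction and contracts the other directions.

The contraction $(U,V)$ has a fixed point $p$, which $g$ also fixes. The derivative $Dg(p)$ has exactly one eigenvector $(1,\xi)$ with $|\xi|\le1$ (Appendix B.1). The *exponent* $\chi$ of the branch is the logarithm of the modulus of the corresponding eigenvalue.

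**Condition Q** (Flexible Horseshoe). *There are $k_0$ and words $g_\theta\in B(k_0,F)$, $\theta\in[0,1]$, each having two branches $e=0,1$ with disjoint strips. The branches depend continuously on $\theta$ in $C^2$, and the difference of exponents $\chi_1(\theta)-\chi_0(\theta)$ is not constant.*

**Theorem 3** (Flexible Horseshoes Cost Quadratically). *Assume Condition Q, and let $p_0,p_1$ be the fixed points of the branches at $\theta=0$. Let $h$ be continuous on $Q$, with $h(p_0)<-\varepsilon$ and $h(p_1)>\varepsilon$. There is $c>0$ such that, for all large $k$, the class $h\circ B(k,F)$ $\varepsilon$-shatters at least $ck^2$ points of $Q$ with thresholds zero. The shattering words map these points into $Q$.*

The proof is in Appendix B.

*Examples.* Let $f_t$ be the full tent map of $[0,1]$ with peak at $t$, where $t$ ranges over any nondegenerate subinterval of $[0.45,0.55]$. The branches of $f_t^4$ with itineraries $0000$ and $1111$ have $\chi_1-\chi_0=4\log(t/(1-t))$. So one trainable scalar per layer gives quadratic cost.

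Flexibility cannot be dropped. The circle maps $x\mapsto2x+b$ generate horseshoes with constant exponents, and their word balls have covering numbers $O(k/\varepsilon)$.

## 5 OPTIMAL DEPTH

Take labels $y\in\{\pm1\}$ and the ramp loss $\ell(u,y)=\frac12(1-y\operatorname{clip}(u/\varepsilon))$, where clipping is to $[-1,1]$. Let $L$ be the population risk. Define the minimax estimation error

$$\mathsf{var}(k,n):=\inf_{\hat h}\sup_P\Big(\mathbb E\,L[\hat h]-\inf_{h\in\mathcal H_k}L[h]\Big).$$

The infimum is over all learners that use $n$ i.i.d. samples, including those whose output lies outside $\mathcal H_k$.

**Corollary 1** (Exact Variance Profile). *In the quadratic cases of Theorems 1 and 2, for all large $k$ and all $n$,*
$$\mathsf{var}(k,n)\asymp\min\{1,k/\sqrt n\}.$$
*In the other cases, $\sup_k\mathsf{var}(k,n)\to0$ as $n\to\infty$.*

The proof is in Appendix D.3.

Sonoda et al. balance the bias against the profiles $\sqrt{\log k/n}$ and $\sqrt{k^\gamma/n}$. For isotropic layers, the true profile either saturates or has $\gamma=2$. In the second case the balancing depth is $k^*\sim\log n/(2\alpha)$ for bias $e^{-\alpha k}$, and $k^*\asymp n^{1/(2\beta+2)}$ for bias $k^{-\beta}$. No algorithm improves the distribution-free variance term in this balance.

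## 6 EXAMPLES

### 6.1 TANH AND CLIPPED RELU NETWORKS

Let $F=\{x\mapsto\sigma(Mx+b):\|M\|_2\le\Lambda,\ b\in\mathbb R^m\}$ with $m\ge2$, where $\sigma$ is $\tanh$ or clipping to $[0,1]$. The class is isotropic. It is parametric because $\sigma$ saturates at least exponentially fast. By Theorem 2, the sample complexity is bounded in $k$ when $\Lambda\le1$, and has order $k^2$ for every $\Lambda>1$.

### 6.2 NORMALIZED RESIDUAL NETWORKS

Let $f_c(x)=(x+c)/|x+c|$ on $\mathbb S^m$, with $|c|\le\eta$ and $0<\eta<1$. This class is isotropic. For $c\ne0$, the derivative at $-c/|c|$ has norm $1/(1-|c|)>1$. At a point $x\perp c$ we have $f_c(-x)\ne-f_c(x)$, and the singular values take the distinct values $|x+c|^{-1}$ and $|x+c|^{-2}$. So $f_c$ is neither projective nor Möbius, and Theorem 1(c) applies.

Every parametric class containing these maps therefore has quadratic cost, since the upper bound (9) needs no smoothness. This covers normalized residual blocks with a trainable output bias and any Lipschitz activation, however small the weight budget is.

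### 6.3 EXPANDING LAYERS WITH FREE DEPTH

Normalized linear layers with condition number at most $\kappa>1$ fall under Theorem 1(b). Their word balls grow exponentially, but their sample complexity is bounded.

The rank assumption of Theorem 2 is needed. Compositions of the single-neuron layers $\tanh(\langle a,x\rangle+b)e_1$ give bounded monotone ridge functions, whose fat-shattering dimension is finite.

## 7 CONCLUSION

For isotropic layers, depth is either statistically free or as expensive as the layerwise covering bound allows. It is free only through non-expansion, projective geometry or conformal geometry.

The lower bounds concern real weights and worst-case input distributions, and we have not tracked how their constants depend on width. We do not prove a corresponding bound for uniformly distributed inputs. The classification on $\mathbb S^2$, where rational maps need a separate argument, is also left open.

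## A LITERATURE OVERVIEW

**State-transition models.** The framework is due to Sonoda et al. Their 2026 revision proves the layerwise bound (9) and attains it with a purpose-built memory. It also gives a Rademacher lower bound under a separation hypothesis.

**Bit extraction.** Koiran & Sontag (1997) constructed networks with unrestricted weights whose VC dimension is quadratic in the number of weights. Bartlett et al. (1998; 2019) and Yarotsky (2018) developed bit extraction, which gives order $k^2$ for ReLU networks of sufficiently large fixed width (see DeVore et al., 2021). The idea of storing $r$ bits in each of $r$ real numbers comes from this line. Those constructions implement explicit arithmetic, which a general layer class need not provide.

**Dynamics.** Li (2018) and Sanford & Chatziafratis (2021) relate chaos to VC dimension. Horseshoes are due to Smale (1967), and the mixed boundary conditions in (1) go back to Shilnikov (1967). Bounded distortion and the creation of horseshoes near a tangency are classical (Palis & Takens, 1993). Lemmas 1, 2 and 6 adapt these techniques to varying, possibly noninvertible maps.

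**Transformation groups.** The projective and Möbius groups are also distinguished in the study by Kwakkel & Tal (2013) of groups containing the rotations of $\mathbb S^2$. Lakatos & Tal (2021) find elements of positive entropy in proper extensions of the Möbius group by diffeomorphisms.

**This Study.** To our knowledge, the classification, the sharp threshold for general isotropic layers, and the passage from a flexible horseshoe to quadratic shattering are new.

## B PROOF OF THEOREM 3

We use $r$ clusters of $r$ points each. The weights hold the cluster centers in place relative to each other, and tune the factor by which each cluster is magnified. Each factor stores $r$ labels, which the horseshoe then reads off.

Since $\chi_1-\chi_0$ is not constant, we may assume that $\chi_0$ is not constant. Otherwise, exchange the branches and replace $h$ by $-h$. In B.1 and B.2, constants depend only on the family of branches.

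### B.1 ORBITS AND DISTORTION

A *letter* $(e,\theta)$ names branch $e$ of $g_\theta$. A *schedule* $\pi=\pi_0\cdots\pi_{n-1}$ is a string of letters, read from left to right in time. An *orbit* of $\pi$ is a sequence $z_j=(s_j,y_j)\in Q$, $0\le j\le n$, with

$$(s_j,y_{j+1})=(U,V)_{\pi_j}(s_{j+1},y_j). \tag{2}$$

If $\pi_j=(e_j,\theta_j)$, then $z_j$ lies in the strip of $\pi_j$ and $g_{\theta_j}(z_j)=z_{j+1}$.

For prescribed $(s_n,y_0)$, system (2) is a fixed-point equation for a $\frac14$-contraction in the maximum norm. It has a unique solution, which is $C^2$ in these data and continuous in the parameters.

Given an initial slope $\xi_0$ with $|\xi_0|\le1$, define

$$\rho_j=\frac{\partial_sU}{1-\partial_yU\,\xi_j},\qquad \xi_{j+1}=\partial_sV+\rho_j\,\partial_yV\,\xi_j ,$$

with derivatives evaluated at $(s_{j+1},y_j)$. Then $|\xi_j|\le1$ and $c\le|\rho_j|\le\frac17$ for some $c>0$. Differentiating (2) shows that a tangent vector with $\dot y_j=\xi_j\dot s_j$ satisfies $\dot s_j=\rho_j\dot s_{j+1}$ and $\dot y_{j+1}=\xi_{j+1}\dot s_{j+1}$.

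The map $\xi_j\mapsto\xi_{j+1}$ is $\frac14$-Lipschitz. So the fixed point of a branch has a unique invariant slope, and there $|\rho|=e^{-\chi}$.

**Lemma 1** (Locality). *For two orbits of the same schedule of length $n$, with slopes, put*
$$w_j=2^{-j}\big(|y_0-y_0'|+|\xi_0-\xi_0'|\big)+2^{j-n}|s_n-s_n'| .$$
*Then $|z_j-z_j'|$, $|\xi_j-\xi_j'|$ and $\big|\log|\rho_j/\rho_j'|\big|$ are $O(w_j)$.*

*Proof.* If $w\equiv0$, use uniqueness. Otherwise let $K=\max_j\max(|s_j-s_j'|,|y_j-y_j'|)/w_j$, and note that $w_{j\pm1}\le2w_j$. The boundary coordinates $y_0$ and $s_n$ contribute at most $1$ to this maximum. By (1) and (2), every other coordinate contributes at most $3K/8$. Hence $K\le1$.

The $C^2$ bounds now give $|\xi_{j+1}-\xi'_{j+1}|\le\frac14|\xi_j-\xi_j'|+O(w_j)$. Induction yields the bound on slopes, and the bound on $\rho_j$ follows. $\square$

Let $X_\pi(s)$ be the value of $s_0$ when $y_0=0$ and $s_n=s$. Then $X_\pi'=\prod_j\rho_j$, computed with $\xi_0=0$. Put
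$$J_\pi=X_\pi(I),\qquad S(\pi)=-\log|X_\pi'(0)|.$$
An input $(x,0)$ with $x\in J_\pi$ follows the schedule $\pi$, and $J_{\alpha\beta}\subset J_\alpha$.

Summing Lemma 1 over $j$ gives $-\sum_j\log|\rho_j|=S(\pi)+O(1)$ for every orbit of $\pi$ and every initial slope. Consequently,

$$|X_\pi'|\asymp e^{-S(\pi)},\qquad S(\alpha\beta)=S(\alpha)+S(\beta)+O(1),\qquad S((e,\theta)^n)=n\chi_e(\theta)+O(1). \tag{3}$$

We also have

$$|x-x'|\asymp e^{-S(\alpha)}\qquad\text{for }x\in J_{\alpha(0,\theta)},\ x'\in J_{\alpha(1,\theta)} . \tag{4}$$

Indeed, at time $|\alpha|$ the two orbits lie in different strips, on a common graph over $I$ of slope at most one. By compactness, their $s$-coordinates differ by at least a positive constant. Now apply (3) to $X_\alpha$.

### B.2 A SCALING LAW

Abbreviate the letters $(0,0)$ and $(1,0)$ to $0$ and $1$, and put $\chi=\chi_0(0)$. For a schedule $\alpha$, let $x(\alpha)$ be the unique point of $\bigcap_nJ_{\alpha0^n}$.

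**Lemma 2** (Separation of Prefix and Suffix). *There are numbers $a(\alpha)=S(\alpha)+O(1)$ and, for each binary string $\eta$ beginning with $1$, numbers $b(\eta)=O(1)$, such that*

$$-\log\big|X_{\alpha0^n\eta}(0)-x(\alpha)\big|=a(\alpha)+n\chi+b(\eta)+O(2^{-n/2}). \tag{5}$$

*Both $x(\alpha)$ and $a(\alpha)$ are continuous in the parameters of $\alpha$.*

*Proof.* Write $p_0=(\bar s,\bar y)$, with invariant slope $\bar\xi$. Put
$$E_i(\alpha,s)=-\log|X'_{\alpha0^i}(s)|-i\chi .$$
Let $\zeta_j(s)=-\sum\log|\rho|-j\chi$, summed along the orbit of $0^j$ with data $(y_0,\xi_0,s_j)=(\bar y,\bar\xi,s)$. Then $\zeta_j(\bar s)=0$.

Consider the orbit defining $X_{\alpha0^{i+j}}(s)$, and compare it with the constant orbit on the block $0^{i+j}$. By Lemma 1, its position and slope at time $|\alpha|+i$ are within $O(2^{-i}+2^{-j})$ of $p_0$ and $\bar\xi$. Apply Lemma 1 separately to the parts before and after that time, and sum:

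$$E_{i+j}(\alpha,s)=E_i(\alpha,\bar s)+\zeta_j(s)+O(2^{-i}+2^{-j}).$$

Taking $s=\bar s$ and $j\to\infty$ shows that $E_i(\alpha,\bar s)$ converges to a limit $a(\alpha)$, with error $O(2^{-i})$. Taking $i\to\infty$ then shows that $\zeta_j$ converges to a bounded continuous function $\zeta$, with error $O(2^{-j})$. Splitting $n$ into two halves gives

$$E_n(\alpha,s)=a(\alpha)+\zeta(s)+O(2^{-n/2}).$$

At time $|\alpha|+n$, the orbit of $x(\alpha)$ has first coordinate $\bar s+O(2^{-n})$. The orbit of $X_{\alpha0^n\eta}(0)$ has first coordinate $s^\eta+O(2^{-n})$, where $s^\eta$ depends only on $\eta$. This follows from Lemma 1 on the common suffix $0^n\eta$, on which the terminal data agree.

As in (4), $|s^\eta-\bar s|$ is bounded below. Integrating $|X'_{\alpha0^n}|$ between the two coordinates proves (5), with
$$b(\eta)=-\log\Big|\int_{\bar s}^{s^\eta}e^{-\zeta(s)}\,ds\Big| .$$

Finally, (3) gives $a(\alpha)=S(\alpha)+O(1)$, and both $x(\alpha)$ and $a(\alpha)$ are uniform limits of continuous functions. $\square$

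### B.3 WRITING THE LABELS

By Lemma 1, we can fix $l$ so that the midpoint $z_l$ of every orbit of $0^{2l}$ has $h<-\varepsilon$, and that of every orbit of $1^{2l}$ has $h>\varepsilon$.

Given a label matrix $\omega\in\{0,1\}^{r\times r}$, encode its $i$th row as
$$\eta^i=1\,\omega_{i1}^{2l}\cdots\omega_{ir}^{2l}.$$

For block lengths $n_1,n_2$ to be chosen, put

$$\pi^0=(0,\sigma_1)^{n_1}(0,\tau_1)^{n_2}\cdots(0,\sigma_r)^{n_1}(0,\tau_r)^{n_2}(0,\sigma_{r+1})^{n_1}.$$

For $1\le i\le r$, obtain $\pi^i$ from $\pi^0$ by replacing $(0,\tau_i)^{n_2}$ with $(1,\tau_i)^{n_2}$. All these schedules have the same parameter sequence, so they describe different inputs to the same network.

Put $x_i=x(\pi^i)$ and
$$t_0=0,\qquad t_i=-\log|x_i-x_0|\quad(1\le i\le r),\qquad t_{r+1}=a(\pi^0).$$
By (4) and Lemma 2, $t_i=S(\alpha_i)+O(1)$, where $\alpha_i$ is the prefix of $\pi^0$ ending with the $\sigma_i$-block. With $\Delta=\chi_1-\chi_0$, a bounded number of applications of (3) gives

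$$t_i-t_{i-1}=n_1\chi_0(\sigma_i)+O(n_2),\qquad a(\pi^i)-a(\pi^0)=n_2\Delta(\tau_i)+O(1). \tag{6}$$

The constants do not depend on $r,n_1,n_2$.

Since $\chi_0$ and $\Delta$ are not constant, we can choose numbers with
$$\chi_0(\sigma^-)<\bar\chi<\chi_0(\sigma^+),\qquad \Delta(\tau^-)<\bar\Delta<\Delta(\tau^+).$$
Let each $\sigma_i$ range between $\sigma^-$ and $\sigma^+$, and each $\tau_i$ between $\tau^-$ and $\tau^+$. On this box of dimension $2r+1$, consider the continuous functions

$$\Phi_i=t_i-t_{i-1}-n_1\bar\chi\quad(i\le r+1),\qquad \Psi_i=a(\pi^i)-a(\pi^0)+b(\eta^i)-n_2\bar\Delta\quad(i\le r).$$

Fix $n_2$ large and then $n_1$ large, independently of $r$ and $\omega$. By (6), $\Phi_i$ has sign $\pm$ on the face $\sigma_i=\sigma^\pm$, and $\Psi_i$ has sign $\pm$ on the face $\tau_i=\tau^\pm$.

The Poincaré–Miranda theorem states that continuous functions on a box with these opposite signs on opposite faces have a common zero. At such a zero,

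$$|x_i-x_0|=e^{-in_1\bar\chi},\qquad a(\pi^i)+b(\eta^i)=a^*:=(r+1)n_1\bar\chi+n_2\bar\Delta .$$

Hence (5) gives

$$X_{\pi^i0^q\eta^i}(0)=x_0\pm e^{-in_1\bar\chi}\pm e^{-a^*-q\chi}\big(1+O(2^{-q/2})\big). \tag{7}$$

The signs depend on $i$ and $q$, but not on $\omega$. Indeed, the two intervals in (4) are disjoint and move continuously with the parameters, so their order never changes.

### B.4 READING THE LABELS

Let $q_j=Kr+2l(r-j)$ for $1\le j\le r$, where $K$ is an integer to be chosen. Let $o_{ij}$ be the offset from $x_0$ in (7) at $q=q_j$, with the error term omitted. These offsets do not depend on $\omega$.

By (3), the interval $J_{\pi^i0^{q_j}\eta^i}$ contains the ball of radius $e^{-a^*-q_j\chi-C_1r}$ around the point (7). Here $C_1$ is independent of $K$. Fix $K$ so large that the error in (7) is at most half of this radius. Then, for a constant $C_2$,

$$|x-x_0-o_{ij}|\le e^{-C_2r}\quad\Longrightarrow\quad x\in J_{\pi^i0^{q_j}\eta^i}. \tag{8}$$

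Let $w_\omega$ apply the maps $g_\theta$ prescribed by $\pi^0$, and then apply $g_0$ until time
$$T=|\pi^0|+Kr+2lr+1-l=O(r).$$
At time $T$, an input $(x,0)$ satisfying (8) is at the midpoint of the block $\omega_{ij}^{2l}$. Thus $w_\omega(x,0)\in Q$, and $h\circ w_\omega$ gives this input the label $\omega_{ij}$ with margin $\varepsilon$.

In the input locations, only the single number $x_0\in I$ still depends on $\omega$. Round it to a grid of mesh $e^{-C_2r}$. Some grid point $\hat x$ serves at least $2^{r^2}/(3e^{C_2r})$ label matrices. All of them are realized on the fixed sample $\{(\hat x+o_{ij},0)\}$.

By the Sauer–Shelah lemma, a family of patterns that shatters no more than $r^2/4$ coordinates has at most
$$\sum_{i\le r^2/4}\binom{r^2}{i}\le2^{0.82r^2}$$
members. So for large $r$, more than $r^2/4$ points are shattered. The depth is at most $k_0T=O(r)$, which proves the theorem. $\square$

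## C PROOF OF THE QUADRATIC LOWER BOUNDS IN THEOREMS 1 AND 2

Assume the hypotheses of Theorem 1(c), or those of Theorem 2 with $\operatorname{Lip}F>1$. Let $\Sigma$ be the semigroup of self-maps of $\mathbb M$ generated by $F\cup G$. We verify Condition Q for
$$\tilde F=\{RfR':f\in F,\ R,R'\in G\},$$
and then remove the extra motions.

Fix an interior point $p$ of $\mathcal X$. For piecewise affine maps, derivatives are taken only where the map is locally affine. Isotropy implies $\|Df\|\le\operatorname{Lip}F$ on all of $\mathbb M$.

### C.1 TWO RIGIDITY LEMMAS

**Lemma 3** (Non-Conformality). *Some layer has, at some point, a derivative whose singular values are not all equal.*

*Proof.* First let the layers be piecewise affine. Linear parts on pieces sharing a facet differ by a matrix of rank at most one. The linear part on an unbounded piece is singular, because the range is bounded. Walk across facets from a piece of rank at least two to an unbounded piece. The first singular linear part encountered is nonzero, as required.

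Now let the layers be smooth, and suppose that the lemma fails. Let $f$ be any nonconstant layer.

If $m\ge3$, Liouville's theorem says that $f$ agrees with a Möbius map on each component $\Omega$ of $\{Df\ne0\}$. In the bounded model its pole cannot lie in $\overline\Omega$. Hence $Df\ne0$ on $\overline\Omega$, and $\Omega=\mathbb M$. On the sphere, this makes every nonconstant layer Möbius, which was excluded. On $\mathbb R^m$, it makes $f$ a similarity, which is unbounded.

If $m=2$, then $f$ is locally holomorphic or antiholomorphic where $Df\ne0$, and locally constant in the interior of $\{Df=0\}$. By continuity it is harmonic everywhere. A bounded harmonic map is constant, a contradiction. $\square$

Write $\nabla^2f(v,v)$ for the covariant acceleration of the image under $f$ of the geodesic with initial velocity $v$.

**Lemma 4** (Bending). *If the layers are smooth, then $\nabla^2f(v,v)\notin\mathbb R\,Df(v)$ for some layer $f$ and tangent vector $v$.*

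*Proof.* Suppose not. For a layer $f$, put $\varphi_a=\langle a,f\rangle$.

*Bounded model.* The Hessian of $\varphi_a$ vanishes on $\ker D\varphi_a$. So every component of a regular level set is a closed totally geodesic hypersurface, that is, a hyperplane. These hyperplanes are disjoint and therefore parallel. By Sard's theorem and continuity, $\nabla\varphi_a$ is everywhere parallel to one vector.

At a point of rank at least two, choose $a_1,a_2$ whose gradients $\nu_1,\nu_2$ are independent. Then $\nabla\varphi_{a_i}=c_i\nu_i$, where $c_i$ is a function of $\langle\nu_i,x\rangle$. The same fact for $a_1+a_2$ gives $c_1=c_2$. Thus $c_1$ is invariant under translations in $\nu_1^\perp+\nu_2^\perp=\mathbb R^m$. So $c_1\equiv1$ and $\varphi_{a_1}$ is unbounded, a contradiction.

*Normalized model.* Here
$$\operatorname{Hess}\varphi_a(v,v)=\langle a,\nabla^2f(v,v)\rangle-|Df(v)|^2\varphi_a .$$
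By parametric Sard, zero is a regular value of $\varphi_a$ for almost every $a$. The zero set is then totally geodesic. Any two great hyperspheres meet, so it is empty or a single great hypersphere, across which the sign changes. For such $a$, positivity of $\varphi_a$ at both $x$ and $-x$ therefore implies positivity everywhere.

Suppose $f(-x)\ne-f(x)$ for some $x$. The cone of $a$ with $\varphi_a(\pm x)>0$ is open and nonempty, and $\varphi_a\ge0$ everywhere for each $a$ in its closure. By Farkas' lemma and connectedness, the image of $f$ is the minimizing arc from $f(x)$ to $f(-x)$. This arc contains no antipodal pair, so the same argument applies to every $x$. Every value of $f$ is then an endpoint of the arc, and $f$ is constant.

Thus a nonconstant $f$ is odd. It is onto, since otherwise it would project to an odd map $\mathbb S^m\to\mathbb S^{m-1}$, contradicting the Borsuk–Ulam theorem. By Sard's theorem it has full rank somewhere.

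On a component $\Omega$ of the full-rank set, $f$ is a local diffeomorphism sending geodesics to geodesics. The local fundamental theorem of projective geometry says that such a map is the restriction of a projective map. Hence $f$ has full rank on $\overline\Omega$, and $\Omega=\mathbb S^m$. Every nonconstant layer is therefore projective, which was excluded. $\square$

### C.2 A SADDLE

**Lemma 5** (Saddle). *Some $A\in\Sigma$ fixes $p$ and satisfies $DA(p)=\operatorname{diag}(\lambda,\mu,\dots,\mu)$ in an orthonormal frame, with $\lambda>1>\mu\ge0$.*

*Proof.* The derivatives at $p$ of words fixing $p$ form a semigroup $\mathcal M\supset SO(m)$. Let a layer have singular values $\sigma_1\ge\dots\ge\sigma_m$ at some point. Composing with motions and squaring shows that $\mathcal M$ contains $\operatorname{diag}(\sigma_i^2)$, with the entries in any order.

Write $[u,v]=\operatorname{diag}(u,v,\dots,v)$. Multiplying over cyclic shifts of the last $m-1$ entries, or of all entries, gives
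$$[\sigma_1^{2(m-1)},(\sigma_2\cdots\sigma_m)^2]\in\mathcal M,\qquad (\sigma_1\cdots\sigma_m)^2\,\mathrm{Id}\in\mathcal M .$$

Choose a layer $f$ and a point with $\sigma_1>1$. If $\sigma_2\cdots\sigma_m<1$, we are done. Otherwise $|\det Df|>1$ there, and $\mathcal M$ contains a scalar $c>1$.

In the piecewise affine case, the proof of Lemma 3 gives $[u,0]\in\mathcal M$ with $u>0$. Multiply it by a large power of $c$.

In the smooth case, $0<|\det Df|<1$ somewhere. Otherwise connectedness gives $|\det Df|\ge1$ everywhere. On the sphere, $f$ would be a covering, hence a diffeomorphism, and would increase the total volume. On $\mathbb R^m$, $\|Df^{-1}\|$ would be bounded, so $f$ would be onto by Hadamard's global inverse function theorem. Both are impossible, so $\mathcal M$ contains a scalar $c'\in(0,1)$.

Lemma 3 gives $[u,v]\in\mathcal M$ with $u>v$. Passing to a power, we may assume $u>cv$. Multiply by a power of $c'$ to make the first entry at most $1$, and then by the least power of $c$ that makes it exceed $1$. The first entry now lies in $(1,c]$, and the second is less than $1$. $\square$

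Replace $A$ by a power, and use sufficiently magnified normal coordinates centered at $p=0$. Then $Q\subset\mathcal X$, and $A$ has a smooth branch fixing $0$ whose four partial derivatives are bounded by $1/16$.

Solving (2) for $n$ steps of this branch gives functions $u_n,v_n$ with
$$A^n(u_n(s,y),y)=(s,v_n(s,y)).$$
Lemma 1 applies to this single branch. It shows that $|\partial_su_n|\asymp\lambda^{-n}$. It also shows that $u_n(s,y)\to u(y)$ and $v_n(s,y)\to v(s)$ uniformly, for some functions $u,v$.

The derivatives of $u_n,v_n$ of each order are bounded uniformly in $n$. To see this, differentiate (2): the highest derivatives solve a contracting linear system whose inhomogeneous term is bounded by induction. Hence the convergence holds in $C^2$, and $u,v$ are smooth. The first-order system gives $|Du|,|v'|\le1/15$.

Put
$$\phi(z)=(z,v(z)),\qquad \psi(s,y)=s-u(y).$$
These describe the local unstable curve and the stable hypersurface $\{\psi=0\}$. We have $\phi(0)=p$ and $\psi(p)=0$.

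### C.3 HORSESHOES FROM CROSSINGS

For $W\in\Sigma$, put $P_W=\psi\circ W\circ\phi$. A *crossing* of $W$ is a simple zero $z\in(-1,1)$ of $P_W$ such that $W$ is smooth near $\phi(z)$ and $W\phi(z)\in\operatorname{int}Q$.

**Lemma 6** (Two Crossings). *There is $C_*$, depending only on $A$ and $Q$, with the following property. Let $W_\theta\in\Sigma$, $\theta\in[0,1]$, have bounded length and two distinct crossings $z_0(\theta),z_1(\theta)$, continuous in $\theta$. Suppose that $W_\theta(x)$ is jointly smooth near the points $(\theta,\phi(z_e(\theta)))$. If*
$$\log\big|P'_{W_\theta}(z_1)/P'_{W_\theta}(z_0)\big|$$
*has oscillation greater than $C_*$, then $g_\theta=A^nW_\theta A^n$ satisfies Condition Q for large $n$.*

*Proof.* Write $W_\theta=(W^s,W^y)$. For $(s,y)\in Q$, consider the equation in $z$
$$W^s(z,v_n(z,y))-u_n\big(s,W^y(z,v_n(z,y))\big)=0 .$$
Near $z_e$, its left side converges to $P_{W_\theta}(z)$ in $C^1$, uniformly in $\theta$. For large $n$ it has a unique solution $Z_e(s,y)$ near $z_e$. This solution is smooth in $(s,y,\theta)$, and $Z_e\to z_e$ in $C^1(Q)$.

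Put
$$U_e=u_n(Z_e,y),\qquad V_e=v_n\big(s,W^y(Z_e,v_n(Z_e,y))\big).$$
Then $g_\theta(U_e,y)=(s,V_e)$. The four partial derivatives tend to $0$, $Du$, $v'$ and $0$, so the bounds in (1) hold. The strips are disjoint, because $A^n$ sends them near the distinct points $\phi(z_0)$ and $\phi(z_1)$.

Implicit differentiation gives
$$e^{-\chi_e}\asymp|\partial_sU_e|\asymp\frac{\lambda^{-2n}}{|P'_{W_\theta}(z_e)|},$$
with constants depending only on $A$ and $Q$ once $n$ is large. So $\partial_sU_e\ne0$, and $\chi_1-\chi_0$ differs from the logarithm in the statement by a bounded amount. For large $C_*$, it cannot be constant. $\square$

### C.4 SMOOTH LAYERS

**Step 1: a quadratic tangency.** Call a curve $c$ *bent* if its covariant acceleration satisfies $c''(0)\notin\mathbb R c'(0)$. If $\phi$ is bent, take $c=\phi$. Otherwise take $f$ and $v$ from Lemma 4, and a motion $R'$ carrying $\phi'(0)$ to a positive multiple of $v$. Then $c=fR'\phi$ is bent.

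Let $\nu\ne0$ be the component of $c''(0)$ orthogonal to $c'(0)$. Choose $R\in G$ with $Rc(0)=p$ and $R\nu$ parallel to $\nabla\psi(p)$. Then $(\psi Rc)'(0)=0$, and
$$(\psi Rc)''(0)=\langle\nabla\psi,R\nu\rangle+\operatorname{Hess}\psi(Rc',Rc').$$
Compose $R$ with a half-turn about $p$ in a plane containing $\nabla\psi$ and $Rc'$. This reverses the nonzero first term and preserves the second. One of the two choices therefore gives $W\in\Sigma$ with
$$W(p)=p,\qquad P_W(0)=P_W'(0)=0,\qquad P_W''(0)\ne0 .$$
After reflecting the $s$-axis if necessary, $P_W''(0)>0$.

Let $R_t$ be a smooth path of motions with $R_0=\mathrm{id}$ that moves $p$ in the direction $\nabla\psi(p)$. Put $W_t=R_tW$ and $P_t=P_{W_t}$. Choose $\delta$ small and then $t_0$ small. For $|z|\le\delta$ and $|t|\le t_0$, we have $W_t\phi(z)\in\operatorname{int}Q$ and

$$P_t''>0,\qquad \partial_tP_t>0,\qquad P_t(\pm\delta)>0,\qquad \min P_{-t_0}<0<\min P_{t_0}. \tag{$*$}$$

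In particular, $\hat W:=W_{-t_0}$ has two crossings $z_0,z_1$. Their slope ratio might be constant in $t$, as it is for a parabola, so one more step is needed.

**Step 2: two parallel sheets.** For large $l$, the equation $\psi\hat W(z,v_l(z,y))=0$ has a simple solution $Z_e(y)$ near $z_e$ for each $y\in D$. These solutions are bounded in $C^2$. Put
$$w_e(y)=u_l(Z_e(y),y),\qquad E=\hat WA^l.$$
Then $w_e\to u$ in $C^2$ as $l\to\infty$. Since $u_l(\cdot,y)$ is injective, $w_0$ and $w_1$ never agree. Relabel them so that $w_0>w_1$.

The word $E$ maps each graph $\{s=w_e(y)\}$ into $\{\psi=0\}\cap\operatorname{int}Q$. Differentiating the identity $\psi E(u_l(z,y),y)=\psi\hat W(z,v_l(z,y))$ in $z$ shows that $\partial_s(\psi E)\ne0$ on both graphs. With $\psi_e=s-w_e(y)$, we therefore have
$$D(\psi E)=\partial_s(\psi E)\,D\psi_e\qquad\text{on }\{\psi_e=0\}.$$

**Step 3: one crossing degenerates while another persists.** Put $P_{e,t}=\psi_eW_t\phi$. Fix $l$ so large that both families satisfy $(*)$. Note that $P_{0,t}<P_{1,t}$.

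Define $t_*$ by $\min P_{1,t_*}=0$. For $-t_0\le t<t_*$, let $\zeta_e(t)$ be the larger zero of $P_{e,t}$. By strict convexity these zeros are simple and continuous in $t$, and they are distinct.

As $t\to t_*$, the slope $P'_{1,t}(\zeta_1)$ tends to zero. The slope $P'_{0,t}(\zeta_0)$ has a positive limit, because $\min P_{0,t_*}<0$. By Step 2, $\zeta_0$ and $\zeta_1$ are crossings of $EW_t$ whose slope ratio tends to zero. Lemma 6, applied on a sufficiently long compact subinterval of $[-t_0,t_*)$, gives Condition Q.

### C.5 PIECEWISE AFFINE LAYERS

Here $A$ is linear near $p$, so $\phi(z)=(z,0)$ and $\psi=s$.

Take a layer $f$ with a linear part $M_0$ of rank at least two. It is bounded, hence not affine. So some facet separates $M_0$ from a linear part $M_1=M_0+w\nu^\top$, where $w\ne0$ and $\nu$ is the normal pointing toward the $M_1$ side.

Choose $v$ with $\langle\nu,v\rangle>0$ and $M_0v\notin\mathbb Rw$. Then $M_0v$ and $M_1v$ are independent. Hence there is a smooth path of unit vectors $a_\theta$ with
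$$\langle a_\theta,M_0v\rangle<0<\langle a_\theta,M_1v\rangle,$$
along which the logarithm of the ratio of the two absolute values has oscillation greater than $C_*$.

Let $x$ lie in the relative interior of the facet. Choose a motion $R'$ carrying $p$ to $x$ and the $s$-direction to the direction of $v$. Choose smoothly varying motions $R_\theta$ carrying $a_\theta$ to the $s$-direction and $f(x)$ to $(-\delta,0)$.

For $W_\theta=R_\theta fR'$, the function $P_{W_\theta}$ is V-shaped near $0$, with minimum $-\delta$. For small $\delta$ it has one crossing on each side of the corner, with the slope ratio above. Lemma 6 gives Condition Q.

### C.6 REMOVING THE MOTIONS

By isotropy, motions can be passed through the layers one at a time. Thus every $w\in B(k,\tilde F)$ equals $Rw'$ for some $R\in G$ and $w'\in B(k,F)$.

Apply Theorem 3 to $\tilde F$, with the readout
$$h(x)=c\,\big\langle p_1-p_0,\ x-\tfrac12(p_0+p_1)\big\rangle .$$
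For a shattering word, both $w'$ and $Rw'$ send a sample point into $\mathcal X$. So the translation part of $R$ is bounded independently of the word. For a small fixed $c>0$ we have $h\circ R\in H$, and hence $h\circ w\in\mathcal H_k$.

Therefore $\operatorname{fat}_\varepsilon(\mathcal H_k)\gtrsim k^2$ for all small $\varepsilon$, with thresholds zero. $\square$

## D REMAINING PROOFS

### D.1 UPPER BOUNDS AND SATURATION

Let $\Lambda=\max(2,\operatorname{Lip}F)$. Changing each of $k$ layers by at most $\varepsilon/(k\Lambda^k)$ changes their composition by at most $\varepsilon$. This gives the layerwise bound

$$\log N(B(k,F),d_\infty,\varepsilon)\lesssim k^2+k\log(1/\varepsilon). \tag{9}$$

The functions that shatter a set are pairwise at least $2\varepsilon$ apart, and the readouts are 1-Lipschitz. Hence

$$\operatorname{fat}_\varepsilon(\mathcal H_k)\le\log_2N(H,\|\cdot\|_\infty,\varepsilon/4)+\log_2N(B(k,F),d_\infty,\varepsilon/4). \tag{10}$$

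Together with Appendix C, these prove Theorem 1(c) and the expanding case of Theorem 2.

If $\operatorname{Lip}F\le1$, every word is a 1-Lipschitz self-map of the compact space $\mathcal X$. These maps form a totally bounded set by Arzelà–Ascoli. With (10), this proves both non-expanding cases.

### D.2 PROJECTIVE AND MÖBIUS LAYERS

Every nonconstant word has the form $R\delta R'$ with $R,R'\in O(m+1)$. Here $\delta$ is induced by a diagonal matrix, or is a dilation in stereographic coordinates. For words of length at most $k$, the diagonal entries or the dilation factor can be taken in $[1,\Lambda^k]$. The word depends on these finitely many parameters with Lipschitz constant $O(\Lambda^k)$. Constant words form a totally bounded set, so $\log N\lesssim k$.

For the lower bound, decompose an expanding layer in this way. Its factor $\delta$ commutes with a coordinate reflection, so $\delta^2\in B(2,\tilde F)$. On a suitable great circle with angle $\alpha$, the map $\delta$ multiplies $\tan\alpha$ or $\tan(\alpha/2)$ by some $\kappa>1$.

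Let $R_t$ rotate this circle by $t\in[0,1]$. If $|t-t'|\ge2\kappa^{-2k}$, then $\delta^{2k}R_t$ and $\delta^{2k}R_{t'}$ differ by at least $\pi/4$ at the point $\alpha=-t$. So $B(2k,\tilde F)$ contains exponentially many separated maps. It lies in $G\circ B(2k,F)$ and $G$ is compact, so $\log N(B(k,F),d_\infty,\varepsilon)\gtrsim k$.

Finally, for $h\in\bigcup_k\mathcal H_k$, the condition $h(x)>t$ is a fixed Boolean combination of polynomial inequalities in $x$, $t$ and finitely many parameters. Such a family has finite VC dimension (Goldberg & Jerrum, 1995). This bounds $\operatorname{fat}_\varepsilon(\mathcal H_k)$ independently of $k$, and proves Theorem 1(b). $\square$

### D.3 PROOF OF COROLLARY 1

By (9), Dudley's entropy integral bounds the Rademacher complexity of $\mathcal H_k$ by $O(k/\sqrt n)$. The loss is bounded and Lipschitz, so empirical risk minimization attains the upper bound.

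For the lower bound, take the $q\gtrsim k^2$ points $x_i$ shattered in C.6. Let $X$ be uniform on them, with $\mathbb E[Y\mid X=x_i]=\beta\omega_i$, where $\omega\in\{\pm1\}^q$ and $\beta\le\frac12$. The class $\mathcal H_k$ attains the Bayes risk. A learner with clipped predictions $\hat u_i\in[-1,1]$ therefore has excess risk
$$\frac{\beta}{2q}\sum_{i=1}^q(1-\omega_i\hat u_i).$$

Flipping one $\omega_i$ changes the law of the sample by Kullback–Leibler divergence $O(n\beta^2/q)$. Choose $\beta=c\min\{1,\sqrt{q/n}\}$ with $c$ small. By Pinsker's inequality, the two laws are within total variation $\frac12$. For uniform $\omega$ this gives $\mathbb E[\omega_i\hat u_i]\le\frac12$. The average excess risk is thus at least $\beta/4\gtrsim\min\{1,k/\sqrt n\}$.

In the other cases, $\bigcup_k\mathcal H_k$ is uniformly bounded and has finite fat-shattering dimension at every scale. Its empirical risks therefore converge uniformly over the class and over all distributions (Alon et al., 1997). This gives $\sup_k\mathsf{var}(k,n)\to0$. $\square$
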